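\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\unit}{\boldsymbol{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Lcal}{\mathcal{L}}

\title{Why Does a Task Advantage Make Compositions Learnable?\\ A One-Lemma Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
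\maketitle

\begin{abstract}
Reinforcement learning with verifiable rewards (RLVR) can teach a model to chain known skills even though only its final answer is checked. Barzilai, Wolf and Basri gave a convergence theorem for this process, assuming that each correct step has a uniform \emph{task advantage}. Their argument uses eleven lemmas and an induction along the training trajectory. We prove the theorem, with the same hypotheses, parameters and constants, from one lemma: a high moment of the odds of making a mistake does not grow, and it shrinks unless the odds are already small. A linear recursion and Markov's inequality then finish the proof. The argument also covers base models that have almost mastered some step, a case that the original induction misses. It needs no small learning rate, so it gives an iteration bound that is nearly linear in the length of the chain.
\end{abstract}

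\section{Introduction}
In RLVR, a language model writes a chain of thought (CoT), a verifier accepts or rejects the result, and training reinforces the accepted outputs. The verifier says nothing about individual steps, so it takes an argument to show that the right steps are learned.

\citet{bwb} supply one in a model where each of $S$ steps selects a task from a fixed collection. Their main theorem assumes that selecting the correct task multiplies the chance of acceptance by at least $1+\alpha$, and that selecting a wrong task lowers it. It concludes that RLVR learns the correct composition in $O(S^2\log S)$ iterations, when the other parameters are held fixed.

Most of the work in their proof goes into sampling noise. Hoeffding's inequality bounds the noise of every batch by a fixed amount, while the learning signal fades as a step is learned. This creates two regimes. Where the signal exceeds the bound, the policy improves. Where it does not, a Lipschitz estimate and a small learning rate limit the damage. An induction over two overlapping intervals joins the regimes.

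Our starting point is that the noise fades too. If a step is wrong with probability $u$, then the variance of its update is at most of order $u$, just as the signal is proportional to $u$. In an exponential moment these two quantities are compared directly, and the signal wins for every $u$. One inequality therefore gives both progress and stability.

\paragraph{Contributions.}
\begin{itemize}
\item We give a short, self-contained proof of the convergence theorem of \citet{bwb}, in the stronger form stated in their appendix (Theorem~\ref{thm:main}). Their formula for the expected update (Theorem~\ref{thm:update}) is derived along the way.
\item The same proof works for any learning rate, given a batch size that is proportional to it up to a logarithm. With a constant learning rate, $O(S\log S)$ iterations suffice.
\item In Sec.~\ref{sec:exit}, we show that training can leave the region where the advantage is assumed. The original proof requires that it stay there, and ours does not.
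\end{itemize}

\section{Related Work}
\paragraph{RLVR and compositional problems.}
The model, the task-advantage ratio and the two theorems reproved here are due to \citet{bwb}, and we know of no other proof of their convergence theorem.\footnote{All numbering and comparisons refer to their February 2026 text. We have not compared with any later revision.} We reuse three of their ideas, each derived afresh below: the closed form of the logit update, the use of Bayes' rule to bring in the advantage ratio, and the odds of a mistake as the measure of progress. We dispense with their uniform concentration event, their Lipschitz bound, and their induction with its hitting times. Outcome-based training of transformers is analyzed by \citet{ranmilo} and \citet{huang}, and \citet{chen} study gradient flow in a related model with one softmax selector per skill.

\paragraph{Drift analysis and softmax policy gradient.}
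Controlling a process with negative drift through a linear recursion for its exponential moment is the method of \citet{hajek}. We apply it to the log-odds, and bound the moment of one batch by the usual Chernoff calculation. Related arguments appear for softmax policy gradient in bandits. \citet{lattimore} shows that optimal logits are unlikely to fall far below suboptimal ones, and \citet{jia} use a Lyapunov function built from ratios of action probabilities. \citet{baudry} study how the usable learning rates depend on the reward gap. Our proof invokes no result from these works.

\section{Setting and Preliminaries}\label{sec:setting}
We recall the setting of \citet{bwb}.

\paragraph{Autoregressive generation.}
Let $\Vcal$ be a finite vocabulary with at least two tokens. A rollout starts from a prompt $\bx_0\sim\Dcal$. For $s=1,\dots,S$, it draws a token $y_s$ from $\bpi_\theta(\cdot\mid\bx_{s-1})=\mathrm{Softmax}(f_\theta(\bx_{s-1}))$ and sets $\bx_s=(\bx_{s-1},y_s)$. Its law is $\P_\theta$.

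\paragraph{Model structure.}
There are $J$ tasks $\sigma_j:\Vcal^*\to\Vcal$, orthonormal vectors $\{\bh_{s,j}\}_{s\in[S],j\in[J]}$ and a scale $\gamma>0$. The logits at step $s$ are
\[
f_\theta(\bx_{s-1})=\gamma\sum_{j=1}^J\langle\bh_{s,j},\theta\rangle\,\be_{\sigma_j(\bx_{s-1})},
\]
where $\be_v$ is the basis vector of token $v$. Task $j$ is \emph{selected} at step $s$ on the event $A_{s,j}:=\{y_s=\sigma_j(\bx_{s-1})\}$.

\paragraph{Compositional target.}
Each step $s$ has a correct task $\tau(s)\in[J]$. The rollout from $\bx_0$ that selects the correct task at every step is $f^*(\bx_0)$. The cross-entropy loss is $\Lcal(\theta):=-\E_{\bx_0}\log\P_\theta(f^*(\bx_0)\mid\bx_0)$.

\paragraph{Post-training.}
A verifier gives each rollout a value $V(\bx_S)\in\{0,1\}$. Write $\P_t$ for $\P_{\theta^{(t)}}$. At iteration $t$, the batch $\Bcal_t$ consists of $B$ independent rollouts from $\P_t(\cdot\mid V=1)$.\footnote{This is the definition of $\Bcal_t$ in \citet{bwb}, and the one their proofs use. They also describe resampling completions for a fixed prompt. That procedure can weight prompts differently, and we do not analyze it.} The parameters follow the REINFORCE rule \citep{williams}:
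\[
\theta^{(t+1)}=\theta^{(t)}+\frac{\eta}{B}\sum_{b=1}^B\sum_{s=1}^S\nabla\log\bpi_{\theta^{(t)}}\bigl(y_s^{(t,b)}\mid\bx_{s-1}^{(t,b)}\bigr).
\]

\paragraph{Assumptions.}
The target is accepted, and different tasks propose different tokens.
\begin{assumption}\label{ass:value}
$V(f^*(\bx_0))=1$ for $\Dcal$-almost every $\bx_0$.
\end{assumption}
\begin{assumption}\label{ass:distinct}
For every $\bx$, the tokens $\sigma_1(\bx),\dots,\sigma_J(\bx)$ are distinct.
\end{assumption}
Softmax probabilities are positive, so $0<\P_\theta(A_{s,j})<1$ and $\P_\theta(V=1)>0$ for all $\theta$.

\section{Main Results: Convergence From a Single Moment}\label{sec:main}
Both results are stated in terms of the following quantity.

\begin{definition}[Task-advantage ratio]
For $s\in[S]$ and $j\in[J]$, let
\[
\rho^\theta_{s,j}:=\frac{\P_\theta(V=1\mid A_{s,j})}{\P_\theta(V=1\mid A_{s,j}^c)}\in[0,\infty].
\]
We write $\rho^{(t)}_{s,j}$ when $\theta=\theta^{(t)}$, and we set $1/\infty=0$.
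\end{definition}

\begin{theorem}[Theorem 5.2 of \citealp{bwb}]\label{thm:update}
Let Assumptions~\ref{ass:value} and~\ref{ass:distinct} hold, and fix $t$, $s$, $j$ and a prefix $\bx_{s-1}$. Averaged over $\Bcal_t$, iteration $t$ changes the logit of the token $\sigma_j(\bx_{s-1})$ by
\[
\eta\gamma^2\,\P_t(A_{s,j}\mid V=1)\bigl(1-\P_t(A_{s,j})\bigr)\bigl(1-1/\rho^{(t)}_{s,j}\bigr)
\]
if $\rho^{(t)}_{s,j}>0$, and by $-\eta\gamma^2\,\P_t(A_{s,j})$ if $\rho^{(t)}_{s,j}=0$.
\end{theorem}

\subsection{Learning the Composition}
The advantage is required only of policies that are at least as accurate as the base model at every step.

\begin{assumption}[Uniform task-advantage]\label{ass:adv}
Let $\Theta_+$ be the set of $\theta$ with $\P_\theta(A_{s,\tau(s)})\ge\P_0(A_{s,\tau(s)})$ for all $s$. For some $\alpha>0$, every $\theta\in\Theta_+$ and $s\in[S]$ satisfy $\rho^\theta_{s,\tau(s)}\ge1+\alpha$ and $\rho^\theta_{s,j}<1$ for all $j\ne\tau(s)$.
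\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:value}, \ref{ass:distinct} and~\ref{ass:adv} hold. Given $\epsilon>0$ and $\delta\in(0,1)$, put
\[
\kappa:=\frac{\alpha}{1+\alpha},\qquad p_0:=\min_{s}\P_0(A_{s,\tau(s)}),\qquad r:=\frac{\min(\epsilon,1/2,p_0)}{S}.
\]
Suppose that $\eta>0$ and the integers $T,B\ge1$ satisfy
\begin{equation}\label{eq:cond}
\eta\gamma^2\,T\ge\frac{12\log(1/r)}{\kappa r},\qquad
B\ge\frac{900\,\eta\gamma^2 S\log(2ST/\delta)}{\kappa^2p_0^2}.
\end{equation}
Then, with probability at least $1-\delta$, both $\P_T(V=1)\ge1-\epsilon$ and $\Lcal(\theta^{(T)})\le\epsilon$.
\end{theorem}

\paragraph{The original theorem.}
Theorem A.13 of \citet{bwb} asserts the same conclusion for
\begin{equation}\label{eq:orig}
\eta=\frac{r}{8\gamma^2},\qquad
T=\left\lceil\frac{96\log(1/r)}{\kappa r^2}\right\rceil,\qquad
B=\left\lceil\frac{128\log(2JST/\delta)}{\kappa^2r^2}\right\rceil,
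\end{equation}
where we have rounded $B$ up to an integer. These values satisfy \eqref{eq:cond}. The first condition holds because $96/8=12$. The second holds because $Sr\le p_0$ and $r^2\le p_0$ give $900\eta\gamma^2S/p_0^2\le113/p_0\le128/r^2$. Taking $\epsilon<1/2$ yields their Theorem 5.4, with $C=96$.

\paragraph{Larger learning rates.}
Fix $\alpha$, $p_0$, $\epsilon$, $\delta$ and $J$. In \eqref{eq:orig}, both $T$ and $B$ have order $S^2\log S$. With $\eta=1/\gamma^2$, condition \eqref{eq:cond} allows both to have order $S\log S$. In either case $B$ counts accepted rollouts only.

\paragraph{Proof idea.}
Let $R_s$ be the odds of a mistake at step $s$, and let $\lambda$ be a suitable large exponent. Lemma~\ref{lem:moment} shows that, on a slight enlargement of $\Theta_+$, an update does not increase the mean of $R_s^\lambda$, and shrinks it by a fixed factor when $R_s\ge2r/3$. By Markov's inequality, the first fact keeps training inside the enlargement and the second brings every $R_s$ down to $r$. The full proof is in Appendix~\ref{app:proofs}.

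\section{Does Training Stay in $\Theta_+$?}\label{sec:exit}
The proof of Theorem A.13 in \citet{bwb} asserts that, with probability at least $1-\delta$, the iterates remain in $\Theta_+$. Their induction shows that $\P_t(A_{s,\tau(s)})$ rises while it lies in $[r/2,1-r/2]$, and falls by at most $r/4$ in one update above that interval. This keeps it above its initial value if that value is at most $1-3r/4$. For a step that starts higher, the assertion can fail.

\begin{proposition}\label{prop:exit}
Let $\epsilon=1/4$. For every $\delta\in(0,1)$, there is an instance satisfying Assumptions~\ref{ass:value}, \ref{ass:distinct} and~\ref{ass:adv} in which training with the parameters \eqref{eq:orig} has $\theta^{(1)}\notin\Theta_+$ with probability greater than $1/5$.
\end{proposition}

The proof is in Appendix~\ref{app:exit}. The proposition affects only the original argument, since Theorem~\ref{thm:main} confirms the original statement. It explains why we enlarge $\Theta_+$. The enlargement needs no new assumption, because a small boost to the correct logits returns any of its points to $\Theta_+$.

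\section{Discussion}
A uniform task advantage leads to convergence because it beats the sampling noise at every level of accuracy. A moment of the odds records this in one inequality, so the early and late phases of training need no separate treatment. The proof also shows that the quadratic dependence on $S$ in the original iteration bound comes from a learning rate of order $1/S$. We have not optimized \eqref{eq:cond}, and we leave open the best dependence of the total sample size $BT$ on $S$, $\alpha$ and $p_0$.

\appendix
\section{Proofs for Section~\ref{sec:main}}\label{app:proofs}

\subsection{Additional Notation}
Let $z_{s,j}:=\gamma\langle\bh_{s,j},\theta\rangle$ for $j\le J$. To account for the tokens that no task proposes, let $z_{s,j}:=0$ and $A_{s,j}:=\emptyset$ for $J<j\le|\Vcal|$. By Assumption~\ref{ass:distinct}, the logit vector at step $s$ is a permutation of $(z_{s,j})_{j\le|\Vcal|}$. So the softmax denominator does not depend on the prefix, and after every prefix, task $j$ is selected with the same probability $\P_\theta(A_{s,j})$. The odds of a mistake at step $s$ are
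\begin{equation}\label{eq:odds}
R_s(\theta):=\frac{1-\P_\theta(A_{s,\tau(s)})}{\P_\theta(A_{s,\tau(s)})}=\sum_{j\le|\Vcal|,\ j\ne\tau(s)}e^{z_{s,j}-z_{s,\tau(s)}},\qquad R_s^{(t)}:=R_s(\theta^{(t)}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:update}}
\begin{proof}
The gradient of $\log\bpi_\theta(y_s\mid\bx_{s-1})$ is $\gamma\sum_{j\le J}(\unit_{A_{s,j}}-\P_\theta(A_{s,j}))\bh_{s,j}$. Let $\widehat\P_t$ denote frequency in the batch $\Bcal_t$. Orthonormality gives
\begin{equation}\label{eq:update}
z^{(t+1)}_{s,j}-z^{(t)}_{s,j}=\eta\gamma^2\bigl(\widehat\P_t(A_{s,j})-\P_t(A_{s,j})\bigr),
\end{equation}
where both sides vanish for $j>J$.

For any $\theta$ and $j\le J$, put $p=\P_\theta(A_{s,j})$, $q=\P_\theta(A_{s,j}\mid V=1)$ and $\rho=\rho^\theta_{s,j}$. Bayes' rule gives $\rho=\frac{q(1-p)}{p(1-q)}$. If $\rho=0$ then $q=0$, and otherwise
\begin{equation}\label{eq:bayes}
q-p=q(1-p)-p(1-q)=q(1-p)(1-1/\rho).
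\end{equation}
For $\theta=\theta^{(t)}$, the mean of \eqref{eq:update} is $\eta\gamma^2(q-p)$, which proves the theorem.
\end{proof}

Under Assumption~\ref{ass:adv}, the same calculation shows that for $\theta\in\Theta_+$,
\begin{equation}\label{eq:signal}
q\le p\quad\text{if }j\ne\tau(s),\qquad\qquad q-p\ge\kappa q(1-p)\ge\kappa p(1-p)\quad\text{if }j=\tau(s).
\end{equation}
The first inequality also holds for $j>J$, where $q=p=0$.

\subsection{A Lemma for Theorem~\ref{thm:main}}
Assume the hypotheses of Theorem~\ref{thm:main}, and set
\[
\mu:=\frac{\kappa p_0}{30},\qquad\zeta:=\frac{\mu}{S},\qquad\lambda:=\frac{\mu B}{\eta\gamma^2},\qquad c:=\frac{\eta\gamma^2\kappa r}{6}.
\]
In this notation, \eqref{eq:cond} reads
\begin{equation}\label{eq:cond2}
e^{-cT}\le r^2,\qquad e^{-\lambda\zeta}\le\frac{\delta}{2ST}.
\end{equation}
In particular, $\lambda\ge(\log2)/\zeta\ge1$. Call $\theta$ \emph{safe} if $R_s(\theta)\le e^\zeta R_s^{(0)}$ for all $s$.

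\begin{lemma}\label{lem:moment}
If $\theta^{(t)}$ is safe, then for every $s\in[S]$,
\[
\E_{\Bcal_t}\Bigl[\bigl(R_s^{(t+1)}/R_s^{(t)}\bigr)^\lambda\Bigr]\le
\begin{cases}
e^{-\lambda c}&\text{if }R_s^{(t)}\ge2r/3,\\
1&\text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Write $\P,\E$ for a single rollout under $\theta^{(t)}$. Let $\theta'$ be obtained from $\theta^{(t)}$ by adding $\zeta$ to the logit of the correct task at every step, and write $\P',\E'$ for a rollout under $\theta'$. This divides all the odds \eqref{eq:odds} by $e^\zeta$, so $\theta'\in\Theta_+$. Up to normalization, it multiplies the probability of a rollout with $N$ correct steps by $e^{\zeta N}\in[1,e^\mu]$. Hence the means of a nonnegative variable under $\P$ and $\P'$ agree within a factor $e^\mu$, and so do its means conditioned on $V=1$.

Fix $s$ and an index $j\le|\Vcal|$ other than $\tau(s)$. Let
\[
X:=1-\unit_{A_{s,\tau(s)}}+\unit_{A_{s,j}},\qquad u:=1-\P(A_{s,\tau(s)}),\qquad p':=\P'(A_{s,\tau(s)}).
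\]
Then $X\in[0,2]$ and $X$ vanishes on $A_{s,\tau(s)}$, so $\E X\le2u$. Also $p'\ge\max(p_0,1-u)$ and $1-p'\ge e^{-\mu}u$. We pass to $\theta'$, apply \eqref{eq:signal} there, and pass back:
\begin{equation}\label{eq:drift}
e^{2\mu}\,\E[X\mid V=1]\le e^{3\mu}\bigl(\E'X-\kappa p'(1-p')\bigr)\le e^{4\mu}\,\E X-\kappa p'u\le\E X-\tfrac23\kappa p'u.
\end{equation}
The last step uses $\mu\le1/30$, which gives $(e^{4\mu}-1)\E X\le5\mu\cdot2u=\kappa p_0u/3$.

Let $D_j$ be the change in $z_{s,j}-z_{s,\tau(s)}$ during iteration $t$. By \eqref{eq:update}, $\lambda D_j=\mu\sum_{b=1}^B(X_b-\E X)$, where the $X_b$ are independent copies of $X$ conditioned on $V=1$. Since $e^{\mu X}\le1+\mu e^{2\mu}X$, inequality \eqref{eq:drift} gives
\[
\E_{\Bcal_t}\bigl[e^{\lambda D_j}\bigr]\le\exp\Bigl(\mu B\bigl(e^{2\mu}\,\E[X\mid V=1]-\E X\bigr)\Bigr)\le\exp\bigl(-\tfrac23\mu B\kappa p'u\bigr)=e^{-\lambda c\cdot4p'u/r}.
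\]
By \eqref{eq:odds}, $R_s^{(t+1)}/R_s^{(t)}$ is a convex combination of the $e^{D_j}$, with weights determined by $\theta^{(t)}$. As $x\mapsto x^\lambda$ is convex, its $\lambda$-th moment is also at most $e^{-\lambda c\cdot4p'u/r}\le1$.

Finally, suppose that $R_s^{(t)}\ge2r/3$. Then $u\ge2r/(3+2r)\ge r/2$, because $r\le1/2$. Both $p'$ and $u$ are now at least $r/2$, and $p'+u\ge1$, so $p'u\ge r/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Probabilities and expectations now refer to the training run. Let $G_t$ be the event that all iterates before time $t$ are safe. Fix $s$ and let $m_t:=\E\bigl[\unit_{G_t}(R_s^{(t)})^\lambda\bigr]$. The event $G_{t+1}\subseteq G_t$ is decided before $\Bcal_t$ is drawn, so Lemma~\ref{lem:moment} gives
\[
m_{t+1}\le m_t\qquad\text{and}\qquad m_{t+1}\le e^{-\lambda c}m_t+(2r/3)^\lambda.
\]
Iterating, we get
\[
m_t\le\bigl(R_s^{(0)}\bigr)^\lambda\qquad\text{and}\qquad m_T\le\bigl(e^{-cT}R_s^{(0)}\bigr)^\lambda+T(2r/3)^\lambda\le(T+1)\bigl(e^{-\zeta}r\bigr)^\lambda.
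\]
The last step uses $2/3\le e^{-\zeta}$ and, by \eqref{eq:cond2}, $e^{-cT}R_s^{(0)}\le r^2(1-p_0)/p_0\le r(1-p_0)\le e^{-\zeta}r$. Markov's inequality now gives
\[
\Pr\bigl(G_t,\ R_s^{(t)}>e^\zeta R_s^{(0)}\bigr)\le e^{-\lambda\zeta},\qquad
\Pr\bigl(G_T,\ R_s^{(T)}>r\bigr)\le(T+1)e^{-\lambda\zeta}.
\]
If $G_T$ fails, then an event of the first kind occurs at the first unsafe time $t\in\{1,\dots,T-1\}$. Summing both bounds over $s$, and the first over these $t$, we obtain
\[
\Pr\bigl(\max_sR_s^{(T)}>r\bigr)\le2ST\,e^{-\lambda\zeta}\le\delta.
\]
Outside this event, every prompt $\bx_0$ satisfies
\[
\P_T\bigl(f^*(\bx_0)\mid\bx_0\bigr)=\prod_{s=1}^S\frac{1}{1+R_s^{(T)}}\ge e^{-Sr}\ge e^{-\epsilon}.
\]
Hence $\Lcal(\theta^{(T)})\le\epsilon$, and Assumption~\ref{ass:value} gives $\P_T(V=1)\ge e^{-\epsilon}\ge1-\epsilon$.
\end{proof}

\section{Proof of Proposition~\ref{prop:exit}}\label{app:exit}
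\begin{proof}
Take $S=1$, $\Vcal=\{1,2\}$, the constant tasks $\sigma_1\equiv1$ and $\sigma_2\equiv2$, and $\tau(1)=1$. The prompt is a uniformly random token, and the verifier rejects only $(2,2)$. Then $\rho^\theta_{1,1}=2$ and $\rho^\theta_{1,2}=1/2$ for all $\theta$, so the assumptions hold with $\alpha=1$.

For every $p_0\ge1/2$ we have $r=1/4$, so the batch size $B$ in \eqref{eq:orig} is the same for all such $p_0$. Choose $p_0=1-1/(2B)$. An accepted rollout selects task $2$ with probability at least $1/(4B)$. The first batch therefore contains such a rollout with probability at least $1-e^{-1/4}>1/5$. In that case $\widehat\P_0(A_{1,2})\ge1/B>\P_0(A_{1,2})$. By \eqref{eq:update}, $z_{1,2}$ rises and $z_{1,1}$ falls, so $\theta^{(1)}\notin\Theta_+$.
\end{proof}

\end{document}
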